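\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\live}{\mathsf{live}}
\newcommand{\dead}{\mathsf{dead}}

\title{Multi-Agent RL with Low Decoupling Coefficient:\\ The Price of Independent Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
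\citet{xiong} showed that general-sum Markov games with a small Multi-Agent Decoupling Coefficient (MADC) are learnable, with one bound for Nash, correlated and coarse correlated equilibria. Their model-free bound grows with the number of agents $n$ twice: explicitly, and through the logarithm of the size of the joint policy class $\Pi$. We ask whether either dependence is necessary. For Nash equilibria both are, and they multiply. At constant horizon and MADC $d$, the minimax number of episodes is $\Theta(nd\log|\Pi|/\eps^2)$, with no logarithmic gap. This is $\Theta(n^2)$ at constant accuracy even when every agent has two pure policies and at most two candidate $Q$-functions. The minimax Nash-regret is $\Theta(n\sqrt{dK\log|\Pi|})$. If the agents may condition on a public signal, the sample complexity falls by exactly a factor $n$. For coarse correlated equilibria we give an algorithm, under the same assumptions, with rate $\eps^{-2}$ and only polylogarithmic dependence on $n$.
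\end{abstract}

\tableofcontents

\section{Introduction}

A central goal of multi-agent reinforcement learning (MARL) theory is to identify the quantities that govern the cost of learning an equilibrium under function approximation. For general-sum Markov games (MGs), \citet{xiong} proposed the Multi-Agent Decoupling Coefficient (MADC) and the algorithm MAMEX. In its model-free form, agent $i$ has its own class of $Q$-functions and its own set $\Pi_i$ of pure policies. Each agent assigns an optimistic payoff to every joint policy in $\Pi=\Pi_1\times\dots\times\Pi_n$, and an oracle returns an equilibrium of the resulting normal-form game. With MADC $d$, constant horizon and function classes no larger than $\Pi$, the regret over $K$ episodes is
\begin{equation}\label{eq:old}
\widetilde O\big(n(d+\log|\Pi|)\sqrt K\big),
\end{equation}
whether the target is a Nash equilibrium (NE), a correlated equilibrium, or a coarse correlated equilibrium (CCE).

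The number of agents enters \eqref{eq:old} in two places, and each looks as if it might be an artifact. The first is the leading factor $n$. The MADC is a maximum over agents, and all agents observe every episode, so one may hope that they all learn in parallel. The second is $\log|\Pi|=\sum_i\log|\Pi_i|$, which comes from a union bound over joint policies. Yet an equilibrium is defined by only $\sum_i|\Pi_i|$ inequalities, so one may hope to avoid uniform concentration. This leads to the following question:

\begin{center}
\emph{When the MADC is bounded, how many episodes do $n$ agents need,\\ and does the answer depend on the equilibrium notion?}
\end{center}

We show that the answer depends on how much the agents may correlate. Between NE and CCE we consider \emph{public equilibria}, in which the agents see a common random signal and then play independently. Table~\ref{tab} summarizes the results. For the example in its last column, \eqref{eq:old} gives $\widetilde O(n^4)$ episodes in every row.

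\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Target & Episodes & $A=F=2$, $d=1$, small fixed $\eps$\\
\midrule
Nash equilibrium & $\Theta(nd\log|\Pi|/\eps^2)$ & $\Theta(n^2)$\\
Public equilibrium & $\Theta(d\log|\Pi|/\eps^2)$ & $\Theta(n)$\\
CCE & $\widetilde O(d\log(nF)\log(nA)/\eps^2)$ & $\widetilde O(\log^2n)$\\
\bottomrule
\end{tabular}
\caption{Sample complexity at constant horizon and confidence, in the parameter range of Theorem~\ref{thm:lower}. Each agent has $A$ pure policies and at most $F\le|\Pi|$ candidate $Q$-functions per step.}
\label{tab}
\end{table}

The main difficulty is the lower bound. The usual way to force a factor $\log|\Pi|$ is to hide one good policy in an otherwise fixed instance. Here the fixed instance has an equilibrium of its own, and a local change typically leaves that equilibrium intact. We instead encode an exponentially long path in the game, so that every approximate NE identifies its endpoint. The nodes of the path are divided into regions, and one episode reveals half of the nodes in each of three regions. So the learner quickly sees almost all of the path. However, every stretch that remains unseen creates a false endpoint, and clearing one region of these takes $\Omega(\log|\Pi|)$ visits. Different agents are responsible for different regions, so there can be $\Omega(n)$ regions while the MADC equals one.

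\vspace{5pt}
\noindent\textbf{Our Contributions.} There are three.

$\bullet$ First, we prove that an $\eps$-NE requires $\Omega(nd\log|\Pi|/\eps^2)$ episodes under the model-free assumptions of \citet{xiong}. The construction also shows that $\Omega(n)$ samples are needed to find an approximate NE of a random binary-action game when each sample reveals an \emph{entire} payoff table.

$\bullet$ Second, we show that MAMEX, with a retuned parameter and a new output rule, attains this bound up to a constant. This is a modest refinement of the original analysis. Together the two bounds determine the minimax Nash-regret, the cost of public equilibria, and the cost of satisfying all but a given number of agents.

$\bullet$ Third, we give an algorithm for CCE that removes both polynomial dependences on $n$ and keeps the rate $\eps^{-2}$. Hence the NE and CCE problems are exponentially separated in $n$ under the same MADC.

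\section{Related Work}

\paragraph{MARL with Function Approximation}
The MADC extends the single-agent coefficients of \citet{dann} and \citet{zhong}, and MAMEX extends the algorithm of \citet{mex}. \citet{ghosh} carry the framework to robust MGs and prove upper bounds. \citet{foster} give upper and lower bounds through a multi-agent decision-estimation coefficient. Those bounds are separated by a model-estimation term, which is exponentially large for our games. \citet{zhan} learn a CCE by running exponential weights on optimistic policy values, computed from all past data. \citet{wang} and \citet{cui} use policy replay and marginal $Q$-functions to obtain CCE bounds polynomial in $n$, under assumptions different from ours. We know of no earlier lower bound on the dependence on $n$ at fixed MADC. Our CCE algorithm combines the update of \citet{zhan} with policy replay and randomized multilevel Monte Carlo \citep{giles,rhee}. Its high-probability analysis is in the spirit of \citet{neu}.

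\paragraph{Lower Bounds for Nash Equilibria}
Approximate NE of unstructured $n$-player games require exponentially many payoff queries \citep{bab,rub} and exponential communication \citep{br}. These proofs embed a path in a fixed-point problem, following \citet{hpv}. We borrow this architecture. In particular, we take from \citet{br} the bounded-degree graph with three-bit labels, the players who announce labels, and the imitation game. Their hardness comes from each query revealing little of the path, and it cannot hold at low MADC, where polynomially many episodes suffice. What is new here is the statistical problem of Section~\ref{sec:path} and its realization with MADC independent of $n$. We prove everything we use, including a short version of the embedding.

\paragraph{Simulation-Based Games}
Guarantees for learning equilibria from simulated payoffs usually rest on uniform approximation of the payoff table \citep{av,survey}. Corollary~\ref{cor:tables} shows that, at constant accuracy, the resulting logarithm of the table size is necessary even for finding a single NE.

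\section{Models and Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. On $\mathbb R^M$, $x\cdot y$ is the usual dot product, while $\langle x,y\rangle=x\cdot y/M$ and $\|x\|^2=\langle x,x\rangle$ are normalized. The symbols $O,\Omega,\Theta$ hide absolute constants only. The symbol $\widetilde O$ also hides polylogarithms of its argument.

\subsection{Markov Games}
An episode starts at $s_1\sim\rho$. At step $h\in[H]$ the agents choose a joint action $a_h$, agent $i$ receives $r_h^{(i)}(s_h,a_h)\ge0$, and $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$. Each agent's total reward is at most $1$. The rewards and $\rho$ are known and the transitions are not. One learner controls all agents and observes the trajectories.

Agent $i$ has a finite set $\Pi_i$ of Markov \emph{pure policies}. Let $\Pi=\prod_i\Pi_i$ and $A=\max_i|\Pi_i|$. A \emph{joint policy} is an element of $\Delta(\Pi)$, and it is a \emph{product policy} if its coordinates are independent. Let $V_i(\zeta)$ be the value of agent $i$ under $\zeta\in\Pi$, extended linearly to joint policies, and let
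\[
\Gap_i(\pi)=\max_{\nu\in\Pi_i}V_i(\nu,\pi_{-i})-V_i(\pi).
\]

\begin{definition}[Equilibria]
A product policy is an \emph{$(\eps,q)$-NE} if fewer than $q$ agents have gap above $\eps$. An \emph{$\eps$-NE} is an $(\eps,1)$-NE. A distribution $\sigma$ over product policies is an \emph{$\eps$-public equilibrium} if $\EE_{\pi\sim\sigma}\Gap_i(\pi)\le\eps$ for all $i$. A joint policy $\pi$ is an \emph{$\eps$-CCE} if $\Gap_i(\pi)\le\eps$ for all $i$.
\end{definition}

The \emph{Nash-regret} of product policies $\pi^1,\dots,\pi^K$ is $\mathrm{Reg}_{\rm NE}(K)=\sum_{k}\sum_i\Gap_i(\pi^k)$.

\subsection{Function Approximation}
Agent $i$ has a class $\cF^{(i)}=\prod_h\cF_h^{(i)}$ of $[0,1]$-valued functions of the state and joint action. We take the classes finite, let $F=\max_{i,h}|\cF^{(i)}_h|$, and set $f_{H+1}=0$. Write $f_h(s,\zeta)=\EE_{a\sim\zeta_h(\cdot\mid s)}f_h(s,a)$ and $V_f(\zeta)=\EE_{s\sim\rho}f_1(s,\zeta)$. The Bellman operator and the discrepancy under a joint policy $\pi$ are
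\begin{align*}
(\cT_h^{(i),\zeta}f_{h+1})(s,a)&=r_h^{(i)}(s,a)+\EE_{s'\sim\mathbb P_h(\cdot\mid s,a)}f_{h+1}(s',\zeta),\\
\ell_i(f,\zeta;\pi)&=\sum_{h=1}^H\EE_\pi\big[(f_h-\cT_h^{(i),\zeta}f_{h+1})(s_h,a_h)^2\big].
\end{align*}
We make the two model-free assumptions of \citet{xiong}.

\begin{assumption}[Realizability and Completeness]\label{as:real}
For all $i$, $h$ and $\zeta\in\Pi$, the $Q$-function $Q^{(i),\zeta}$ lies in $\cF^{(i)}$, and $\cT_h^{(i),\zeta}\cF_{h+1}^{(i)}\subseteq\cF_h^{(i)}$.
\end{assumption}

\begin{assumption}[MADC at most $d$]\label{as:madc}
There is $d\ge1$ such that for all $i\in[n]$, $\mu>0$ and sequences $f^k\in\cF^{(i)}$, $\zeta^k\in\Pi$,
\begin{equation}\label{eq:madc}
\sum_k\big(V_{f^k}(\zeta^k)-V_i(\zeta^k)\big)\le\frac1\mu\sum_k\sum_{s<k}\ell_i(f^k,\zeta^k;\zeta^s)+\mu d+6dH .
\end{equation}
\end{assumption}

The upper bounds need \eqref{eq:madc} only for sequences whose length is the number of rounds of the algorithm. Shorter sequences then satisfy it too, since appending terms with $f^k=Q^{(i),\zeta^k}$ changes neither side. Our hard games satisfy \eqref{eq:madc} for every length.

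\section{Algorithms and Results}

\subsection{Algorithms}
\noindent\textbf{Policy Evaluation.} For a dataset $\cD$ of episodes, define
\begin{align*}
E_h(f',f_{h+1})&=\sum_{\cD}\big(f'(s_h,a_h)-r_h^{(i)}(s_h,a_h)-f_{h+1}(s_{h+1},\zeta)\big)^2,\\
L_i(f,\zeta;\cD)&=\sum_{h=1}^H\Big[E_h(f_h,f_{h+1})-\min_{f'\in\cF_h^{(i)}}E_h(f',f_{h+1})\Big]\ \ge 0.
\end{align*}
Given a confidence parameter $\iota$, put $\beta=H\iota$ and
\[
U_i(\zeta;\cD,\eta)=\max_{f\in\cF^{(i)}}\big\{V_f(\zeta)-\eta L_i(f,\zeta;\cD)\big\}+\eta\beta .
\]
This is the regularized payoff of MAMEX plus a constant.

\vspace{5pt}
\noindent\textbf{Nash Equilibria.} The loop of Algorithm~\ref{alg:ne} is MAMEX. \citet{xiong} output the uniform mixture of the policies $\pi^k$. That mixture is in general not a product policy, so it is not an approximate NE; it is a public equilibrium. Our lower bounds show that the two targets differ in cost by a factor $n$. We therefore select a single iterate, using the certificate
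\[
\Delta_i^k=\EE_{\zeta\sim\pi^k}\big[U_i^k(\zeta)\big]-V_i(\pi^k).
\]
Its first term is known, and its second can be estimated for all agents at once by playing $\pi^k$.

\begin{algorithm}[h]
\caption{MAMEX with selection}\label{alg:ne}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K,\eps,q,\delta$. Set $\iota=\log(4nHF^2|\Pi|/\delta)$ and $\eta=\eps/(16\beta)$.
\FOR{$k=1,\dots,K$}
\STATE Let $U_i^k=U_i(\cdot\,;\cD,\eta)$, where $\cD$ holds the first $k-1$ episodes.
\STATE Compute an NE $\pi^k$ of the game $(U_i^k)_{i\in[n]}$. Draw $\zeta^k\sim\pi^k$ and play it.
\ENDFOR
\STATE Draw $n_0=\lceil\log_2(4/\delta)\rceil$ independent uniform indices in $[K]$. For each drawn $k$, estimate all $\Delta_i^k$ from $\lceil8\eps^{-2}\log(8nn_0/\delta)\rceil$ new episodes of $\pi^k$.
\STATE \textbf{Output:} a drawn $\pi^k$ for which fewer than $q$ estimates exceed $3\eps/4$, if there is one.
\end{algorithmic}
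\end{algorithm}

\noindent\textbf{Coarse Correlated Equilibria.} Algorithm~\ref{alg:cce} collects fresh data in each round by replaying old policies. The data are then independent of the policies being evaluated, so no union bound over $\Pi$ is needed. Replaying $T$ episodes in each of $T$ rounds would give the rate $\eps^{-4}$. We instead draw the size of the dataset at random. If $\cD^{t,j}$ denotes the first $2^j$ episodes of round $t$, set $U_i^{t,-1}=1$ and
\begin{equation}\label{eq:levels}
U_i^{t,j}(\zeta)=\max\Big\{0,\ \min_{0\le j'\le j}\ \inf_{\eta>0}U_i(\zeta;\cD^{t,j'},\eta)\Big\}.
\end{equation}
These numbers lie in $[0,1]$ and are nonincreasing in $j$.

\begin{algorithm}[h]
\caption{Multilevel replay}\label{alg:cce}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T=2^{\bar j}\ge4$, $d$, $\delta$. Set $\iota=\log(8nHF^2T^2/\delta)$, $\iota'=\log(8nA/\delta)$, $\lambda=\sqrt{\iota'/(d\beta T)}/\log T$. Let each $\pi_i^1$ be uniform and fix any $\zeta^0\in\Pi$.
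\FOR{$t=1,\dots,T$}
\STATE Draw $\zeta^t$ from $\pi^t=\prod_i\pi_i^t$.
\STATE Draw the level $j\in\{0,\dots,\bar j\}$ with probability $2^{-j-1}$. With the remaining probability, set all $\hat c_i^t=0$ and skip the next two lines.
\STATE Play $2^j$ episodes, each with an independent uniform choice from $\zeta^0,\dots,\zeta^{t-1}$.
\STATE Set $\hat c_i^t(\nu)=2^{j+1}(U_i^{t,j-1}-U_i^{t,j})(\nu,\zeta^t_{-i})$ for all $i$ and $\nu\in\Pi_i$.
\STATE Update $\pi_i^{t+1}(\nu)\propto\pi_i^t(\nu)/(1+\lambda\hat c_i^t(\nu))$.
\ENDFOR
\STATE \textbf{Output:} $\frac1T\sum_t\pi^t$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}
Our main result is the lower bound. The learner may take arbitrary actions, and it is told everything about the game except the transition kernel.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c_0,c_1\in(0,1)$ with the following property. Let $n,b,q$ be positive integers, $d\ge1$ and $0<\eps\le c_0$, with $q\le c_0n$ and $\log(nd/\eps)\le c_0nb$. For every learner that uses at most
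\[
c_1\cdot\frac nq\cdot\frac{d\,nb}{\eps^2}
\]
episodes, there is an $n$-agent MG on which it outputs an $(\eps,q)$-NE with probability at most $1/4$. This MG satisfies Assumptions~\ref{as:real} and~\ref{as:madc}, and it has $H=2$, $F\le1+c_0d/\eps$ and $|\Pi_i|=2^b$ for all $i$, so that $\log_2|\Pi|=nb$.
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose that Assumptions~\ref{as:real} and~\ref{as:madc} hold, and let $\eps,\delta\in(0,1]$ and $q\in[n]$. Each of the following holds for Algorithm~\ref{alg:ne} with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] For every $i$, $\sum_k\Gap_i(\pi^k)\le K\eps/2+288dH\iota/\eps$. In particular, if $K\ge576dH\iota/\eps^2$, the uniform distribution on $\pi^1,\dots,\pi^K$ is an $\eps$-public equilibrium.
\item[(b)] If $K=\lceil1152\,ndH\iota/(q\eps^2)\rceil$, the output is an $(\eps,q)$-NE. The total number of episodes is $O\big((ndH/q+\log(1/\delta))\,\iota/\eps^2\big)$.
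\end{itemize}
\end{theorem}

The proofs are in \S\ref{pf:lower} and \S\ref{pf:upper}. For constant $H$ and $\delta$ and $F\le|\Pi|$, we have $\iota=O(\log|\Pi|)$. The two theorems then match in $n$, $q$, $d$, $\log|\Pi|$ and $\eps$ simultaneously. The choice $b=q=d=1$ and $\eps=c_0$ gives the $\Theta(n^2)$ entry of Table~\ref{tab}.

\begin{corollary}[Public Equilibria and Nash-Regret]\label{cor:regret}
There is an absolute constant $c>0$ such that the following hold for $n\ge1/c$, over the MGs that satisfy both assumptions and have $H=2$, $|\Pi_i|=2^b$ and $F\le|\Pi|$.
\begin{itemize}
\item[(a)] If $\eps\le c$ and $nd/\eps\le|\Pi|^c$, the minimax number of episodes needed to find an $\eps$-public equilibrium with probability $2/3$ is $\Theta(d\log|\Pi|/\eps^2)$.
\item[(b)] If $dnb/c\le K\le|\Pi|^c$, the minimax expected Nash-regret is $\Theta(n\sqrt{dK\log|\Pi|})$.
\end{itemize}
\end{corollary}

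\begin{corollary}[Fully Observed Games]\label{cor:tables}
Suppose that a learner sees i.i.d.\ complete payoff tables of an $n$-player game with $2^b$ actions per player and payoffs in $[0,1]$, where $n\ge1/c_0$. In the worst case, $\Theta(nb)$ tables are necessary and sufficient to find a $c_0$-NE of the expected game with probability $2/3$.
\end{corollary}
\begin{proof}
Both corollaries are proved in \S\ref{pf:cor}.
\end{proof}

\begin{theorem}[Coarse Correlated Equilibria]\label{thm:cce}
Under Assumptions~\ref{as:real} and~\ref{as:madc}, with probability at least $1-\delta$, Algorithm~\ref{alg:cce} plays $O(T\log(T/\delta))$ episodes and outputs an $\eps$-CCE with $\eps=O\big(\sqrt{dH\iota\iota'/T}\,\log T\big)$. Hence
\[
\widetilde O\big(dH\log(nF/\delta)\log(nA/\delta)/\eps^2\big)
\]
episodes suffice for an $\eps$-CCE.
\end{theorem}
\begin{proof}
See \S\ref{pf:cce}.
\end{proof}

\section{Hard Markov Games with Low MADC}\label{sec:hard}
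We describe a statistical search problem, turn it into a fixed-point problem, and then turn that into an MG.

\subsection{Finding the End of a Partially Erased Path}\label{sec:path}
Let $w\ge48$ be a multiple of $24$ and let $N=2^w$. The \emph{nodes} are the strings in $\{0,1\}^w$. Draw a uniformly random ordering of the nodes that starts at the \emph{source} $0^w$. View it as a directed path, and call its last node the \emph{sink}. Independently, place each node in a uniformly random one of $J$ \emph{regions}. The regions are known to the learner and the path is not.

The \emph{record} of a node is its predecessor and successor on the path. A \emph{table} for region $j$ consists of the index $j$ and one entry for each node of the region. In a sampled table, the entry of the sink is blank. Every other entry is independently blank or the node's record, with probability $1/2$ each.

\begin{lemma}\label{lem:search}
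Let $J\le N^{1/8}$. An algorithm that adaptively requests at most $Jw/2000$ independent tables, and then names three nodes, names the sink with probability at most $1/8$.
\end{lemma}
\begin{proof}
See \S\ref{pf:search}.
\end{proof}

\subsection{From the Path to a Fixed Point}
\noindent\textbf{A bounded-degree graph.} A \emph{vertex} consists of a phase $k\in\{0,\dots,2w-1\}$ and a binary string of length $w+\min\{k,2w-k\}$. An edge increases the phase by one modulo $2w$. It appends a bit if $k<w$ and deletes the first bit otherwise. All in-degrees and out-degrees are at most two. The \emph{color} of a vertex is $k\bmod3$, so adjacent vertices have different colors. Its \emph{owner} is the node formed by its first $w$ bits if $k\le w$, and by its last $w$ bits otherwise.

Replace each step $u\to u'$ of the path by the walk from $(0,u)$ to $(0,u')$ that appends $u'$ and then deletes $u$. The phase and owner of a vertex identify the step to which it belongs. We therefore get a simple path $v_1,\dots,v_I$ with $v_1=(0,0^w)$, and the sink owns $v_{I-1}$. The \emph{label} of a vertex has three bits. They tell whether it is on this path, which in-neighbor precedes it, and which out-neighbor follows it; meaningless bits take a default value. The record of a node other than the sink determines the labels of all vertices that it owns.

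\vspace{5pt}
\noindent\textbf{A curve.} Let $M\ge10^5w$. Fix vectors $e_v\in\{\pm1\}^M$ with $|\langle e_v,e_{v'}\rangle|\le1/100$ for all vertices $v\ne v'$. Random vectors work with positive probability: there are at most $2^{3w}$ vertices, and each pair fails with probability at most $2\exp(-M/20000)$.

The \emph{stem} is the segment $t\mapsto te_{v_1}$, $t\in[0,1/2]$. For a vertex $v$ with an in-neighbor $v^-$ and an out-neighbor $v^+$, the corresponding \emph{arc centered at $v$} is
\[
s\mapsto\tfrac12(1-s)^2e_{v^-}+\big(\tfrac12+s-s^2\big)e_v+\tfrac12s^2e_{v^+},\qquad s\in[0,1],
\]
with $e_{v^-}$ replaced by $0$ if $v=v_1$. Any three bits, read as a label of $v$, specify either one such arc or none. The stem followed by the \emph{true arcs}, those given by the labels of $v_1,\dots,v_{I-1}$, is a continuously differentiable curve $\gamma:[0,I-\frac12]\to\mathbb R^M$.

\vspace{5pt}
\noindent\textbf{A map.} Let $R=10^{-6}$ and $\xi=10^{-5}R$. Given a set $\mathcal C$ of arcs and a point $x$, let $z$ be a nearest point to $x$ on the stem or on an arc of $\mathcal C$, with ties broken by a fixed rule. Let $z'$ be the velocity there, and put
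\[
\Phi_{\mathcal C}(x)=\begin{cases}
z+z' & \text{if }\|x-z\|<R,\\
z-z'/2 & \text{if }R\le\|x-z\|<2R\text{ and $z$ is on an arc},\\
0&\text{otherwise.}
\end{cases}
\]
This map takes values in $[-3,3]^M$. We write $\Phi$ when $\mathcal C$ is the set of true arcs. Although $\Phi$ is discontinuous, local averaging creates no approximate fixed point away from the end of the curve.

\begin{lemma}\label{lem:fixed}
If $\|x-\gamma(I-\frac12)\|>3R$, then every convex combination of points of $\{\Phi(x'):\|x'-x\|\le\xi\}$ is at distance at least $R/4$ from $x$. Moreover, every point within $3R$ of the curve has a unique nearest parameter on it.
\end{lemma}
\begin{proof}
See \S\ref{pf:fixed}.
\end{proof}

\subsection{From the Fixed Point to a Markov Game}\label{sec:game}
Let $g$ be a large integer and $c_0$ a small constant. Both are absolute, and $c_0$ is chosen after $g$. Set
\[
p=\eps/c_0,\quad m=\lfloor n/(4g)\rfloor,\quad M=mb,\quad \Lambda=\lfloor n/(72q)\rfloor,\quad D=\lfloor d/p\rfloor,\quad J=\Lambda D,
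\]
and let $w$ be the largest multiple of $24$ not exceeding $M/10^5$. Every agent has the action set $\{\pm1\}^b$. Its pure policies are the $2^b$ policies that always play the same action, so we identify pure joint policies with joint actions.

\vspace{5pt}
\noindent\textbf{Agents.} There are two \emph{populations}, $X$ and $Y$, each made of $m$ blocks of $g$ agents. A joint action $a$ defines $X(a)\in[-3,3]^M$, whose $l$-th block $X_l(a)\in\mathbb R^b$ is three times the average action in block $l$ of population $X$. Define $Y(a)$ likewise.

There are also $\Lambda$ \emph{teams}, each responsible for its own $D$ regions. A team has nine \emph{committees} of $4q$ \emph{reporters}, one committee for each pair of a color and a label bit. A reporter's vote is the first coordinate of its action. Populations and teams contain at most $n$ agents in total, and any remaining agents have zero reward.

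For a color $\chi$, let $v_\chi(x)$ be the vertex of that color that maximizes $\langle x,e_v\rangle$, with ties broken by a fixed rule. Let $j_\chi(a)$ be the region of the owner of $v_\chi(X(a))$. The team responsible for $j_\chi(a)$ has three committees of color $\chi$, and their majority votes form a \emph{reported label} of $v_\chi(X(a))$. Let $\mathcal C(a)$ be the set of at most three arcs specified by the reported labels, and let $\widehat\Phi(a)=\Phi_{\mathcal C(a)}(X(a))$. The function $\widehat\Phi$ does not depend on the hidden path.

\vspace{5pt}
\noindent\textbf{Step one.} The initial state is $\live$ with probability $p$ and $\dead$ otherwise. In state $\live$, an agent $i$ in block $l$ of population $X$ or $Y$ receives, respectively,
\begin{equation}\label{eq:imitate}
\frac12+\frac{a_i\cdot(Y_l(a)-X_l(a))}{12b}\qquad\text{or}\qquad\frac12+\frac{a_i\cdot(\widehat\Phi_l(a)-Y_l(a))}{12b}.
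\end{equation}
The next state consists of three independently sampled tables, one for each of the regions $j_0(a),j_1(a),j_2(a)$.

\vspace{5pt}
\noindent\textbf{Step two.} Under the joint action $a$, a reporter of color $\chi$ receives $1$ if all of the following hold:
\begin{itemize}
\item its team is responsible for $j_\chi(a)$;
\item table $\chi$ of the state is for region $j_\chi(a)$ and shows a record for the owner of $v_\chi(X(a))$;
\item its vote equals its committee's bit of the label of $v_\chi(X(a))$, as computed from that record.
\end{itemize}
All other rewards are zero, and all other transitions lead to $\dead$. The state space contains every conceivable triple of tables, so only the transition kernel depends on the path.

\begin{lemma}[The Game Has Low MADC]\label{lem:madc}
There are classes $\cF^{(i)}$, independent of the path and with $F\le D+1$, for which Assumptions~\ref{as:real} and~\ref{as:madc} hold.
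\end{lemma}
\begin{proof}
See \S\ref{pf:madc}.
\end{proof}

\begin{lemma}[Equilibria Reveal the Sink]\label{lem:decode}
Let $g$ be large enough and $c_0$ small enough. If $\pi$ is an $(\eps,q)$-NE and $x=\EE_{a\sim\pi}X(a)$, then the sink owns $v_\chi(x)$ for some color $\chi$. This remains true if $\Lambda$ is replaced by any smaller positive integer.
\end{lemma}
\begin{proof}
See \S\ref{pf:decode}.
\end{proof}

\section{Conclusion}
Under a bounded MADC, learning a Nash equilibrium pays once for the number of agents and once more for the joint policy class. A public signal removes the first cost, and coarse correlation reduces both to logarithms. In particular, a retuned MAMEX is minimax optimal for NE and for public equilibria.

The results have three limits. The bounds match only for constant horizon, and our constants are far from practical. The lower bound uses restricted pure policy classes, which the framework of \citet{xiong} allows, and it says nothing about the class of all Markov policies. Finally, its factor $\eps^{-2}$ uses the fact that the MADC discounts rarely visited states, so it does not determine the dependence on accuracy in the setting of Corollary~\ref{cor:tables}.

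\appendix
\bigskip
\centerline{\Large\textbf{Appendix}}

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
\begin{proof}
Use the game of Section~\ref{sec:game}, with a random path and random regions. By Lemma~\ref{lem:madc}, every realization has the properties claimed.

The hypotheses give $n\ge1/c_0$. For small enough $c_0$ we therefore have $w\ge48$ and $w\ge nb/(2\cdot10^6g)$, and also
\[
\frac n{144q}\cdot\frac d{2p}\le J\le\frac{nd}\eps\le \exp(c_0nb)\le2^{w/8}.
\]
Since $p=\eps/c_0$, we can choose $c_1$ so that the learner's budget $K$ satisfies $24pK\le Jw/2000$.

We turn the learner into an algorithm for Lemma~\ref{lem:search}. An episode that starts in $\dead$ can be simulated without any table, and one that starts in $\live$ needs three. Abort if more than $8pK$ episodes start in $\live$. By Markov's inequality this has probability at most $1/8$. Otherwise, compute $x$ from the learner's output and name the owners of the three vertices $v_\chi(x)$. By Lemma~\ref{lem:decode}, the sink is named whenever the output is an $(\eps,q)$-NE. So the learner succeeds with probability at most $1/8+1/8$ on average, and hence on some realization of the game.
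\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
Both upper bounds use two lemmas. The first is the standard concentration of the squared Bellman loss \citep{jin,xiong}, stated for one fixed policy.

\begin{lemma}[Concentration]\label{lem:conc}
Fix $i$ and $\zeta\in\Pi$. Suppose that, given the past, episode $s$ is generated by a joint policy $\sigma^s$ determined by the past. Let $\cD_k$ be the first $k$ episodes. With probability at least $1-HF^2e^{-\iota}$, for all $k$ and $f\in\cF^{(i)}$,
\[
L_i(f,\zeta;\cD_k)\ge\frac14\sum_{s\le k}\ell_i(f,\zeta;\sigma^s)-\beta,\qquad L_i(Q^{(i),\zeta},\zeta;\cD_k)\le\beta .
\]
On this event, $U_i(\zeta;\cD_k,\eta)\ge V_i(\zeta)$ for every $\eta>0$.
\end{lemma}
\begin{proof}
See \S\ref{pf:conc}.
\end{proof}

The second says that the MADC controls every subset of the rounds.

\begin{lemma}[Subsets of Rounds]\label{lem:subset}
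Let $\kappa>0$. Suppose that pure policies $\zeta^k$ and datasets $\cD^k$ satisfy $L_i(f,\zeta^k;\cD^k)\ge\kappa\sum_{1\le s<k}\ell_i(f,\zeta^k;\zeta^s)-\beta$ for all $k$ and $f$. Then for every set $S$ of rounds and every $\eta>0$,
\[
\sum_{k\in S}\big(U_i(\zeta^k;\cD^k,\eta)-V_i(\zeta^k)\big)\le2\eta\beta|S|+\frac d{\kappa\eta}+6dH .
\]
\end{lemma}
\begin{proof}
Let $f^k$ attain the maximum in $U_i(\zeta^k;\cD^k,\eta)$. Since $\ell_i\ge0$, the $k$-th summand is at most
\[
V_{f^k}(\zeta^k)-V_i(\zeta^k)-\kappa\eta\sum_{s\in S,\,s<k}\ell_i(f^k,\zeta^k;\zeta^s)+2\eta\beta .
\]
Apply \eqref{eq:madc} to the subsequence indexed by $S$, with $\mu=1/(\kappa\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:conc} with $\sigma^k=\zeta^k$, counting the draw of $\zeta^k$ as part of the past. With probability at least $1-\delta/4$ it holds for all $(i,\zeta)$. Then $U_i^k\ge V_i$ everywhere. Since $\pi^k$ is an NE of $(U_i^k)_i$, every $\nu\in\Pi_i$ satisfies
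\[
V_i(\nu,\pi^k_{-i})\le\EE_{\zeta\sim\pi^k}U_i^k(\nu,\zeta_{-i})\le\EE_{\zeta\sim\pi^k}U_i^k(\zeta).
\]
Thus $\Gap_i(\pi^k)\le\Delta_i^k$.

Let $S_i=\{k:\Delta_i^k>\eps/2\}$. Whether $k\in S_i$ is determined before $\zeta^k$ is drawn. The variables $\mathbf 1\{k\in S_i\}\,(U_i^k(\zeta^k)-V_i(\zeta^k))_+$ lie in $[0,2]$. Apply Lemma~\ref{lem:tools}(b) to them after halving, and then Lemma~\ref{lem:subset} with $\kappa=1/4$. Outside a further event of probability $\delta/4$, for all $i$,
\[
\sum_{k\in S_i}\Delta_i^k\le2\Big(2\eta\beta|S_i|+\frac{4d}\eta+6dH\Big)+4\iota\le\frac\eps4|S_i|+\frac{144d\beta}\eps .
\]
The term $\eps|S_i|/4$ is at most half of the left side. Hence
\[
\sum_{k\in S_i}\Delta_i^k\le288d\beta/\eps,\qquad|S_i|\le576d\beta/\eps^2 .
\]
The first inequality gives (a).

For (b), at most $\sum_i|S_i|/q\le K/2$ indices belong to $q$ or more of the sets $S_i$. With probability at least $1-\delta/4$, some drawn index belongs to fewer than $q$ of them. By Hoeffding's inequality, all estimates are accurate to $\eps/4$ with probability at least $1-\delta/4$. That index then passes the test. Any index that passes has fewer than $q$ agents with $\Delta_i^k>\eps$, so the output is an $(\eps,q)$-NE.
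\end{proof}

\subsection{Proof of Theorem~\ref{thm:cce}}\label{pf:cce}
\begin{proof}
A round plays at most $T$ episodes, and $(\bar j+1)/2$ in expectation. By Lemma~\ref{lem:tools}(b), the total is at most $T(\bar j+1+\log(4/\delta))$ with probability at least $1-\delta/4$. For the gap we may assume $T\ge d\beta$, since otherwise the bound is trivial.

For the analysis, let round $t$ generate $T$ replay episodes, of which the algorithm sees a prefix. Then \eqref{eq:levels} is defined for every level. Write $\EE_t$ for expectation given the earlier rounds. Under $\EE_t$, the coordinates of $\zeta^t$, the level and the episodes are independent. So we may apply Lemma~\ref{lem:conc} to the policy $\zeta^t$ and the episodes of round $t$. Let $\cE$ be the event that it holds for all $i$ and $t$. It has probability at least $1-\delta/8$. We now fix $i$ and drop it from the notation.

\paragraph{Estimation errors.} Let $Z_{t,j}=U^{t,j}(\zeta^t)-V(\zeta^t)$. On $\cE$ we have $Z_{t,j}\in[0,1]$, and Lemma~\ref{lem:subset} applies to the datasets $\cD^{t,j}$ with $\kappa=2^j/(4T)$. Optimizing over $\eta$ gives, for every $S\subseteq[T]$,
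\begin{equation}\label{eq:Z}
\sum_{t\in S}Z_{t,j}\le\sqrt{G_j|S|}+6dH,\qquad G_j=32d\beta T/2^j .
\end{equation}
The $k$-th largest of $Z_{1,j},\dots,Z_{T,j}$ is therefore at most $\sqrt{G_j/k}+\min\{1,6dH/k\}$. Squaring and summing,
\begin{equation}\label{eq:Z2}
\sum_tZ_{t,j}^2\le2G_j(1+\log T)+24dH .
\end{equation}

\paragraph{Mean and variance.} The losses $\hat c^t$ are nonnegative, and their mean telescopes:
\[
c^t(\nu):=\EE_t\hat c^t(\nu)=1-\EE_tU^{t,\bar j}(\nu,\zeta^t_{-i}).
\]
Their second moment is
\[
v_t:=\EE_t\sum_\nu\pi_i^t(\nu)\hat c^t(\nu)^2=\sum_{j=0}^{\bar j}2^{j+1}\,\EE_t\big[(U^{t,j-1}-U^{t,j})(\zeta^t)^2\big].
\]
Each square lies in $[0,1]$, and for $j\ge1$ it is at most $Z_{t,j-1}^2$ on $\cE$. Apply Lemma~\ref{lem:tools}(b) to these squares and to $(Z_{t,\bar j})_+$. The total failure probability over agents and levels is at most $\delta/8$. With \eqref{eq:Z} and \eqref{eq:Z2} we obtain
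\begin{align}
\sum_tv_t&\le2T+\sum_{j=1}^{\bar j}2^{j+1}\big(4G_{j-1}(1+\log T)+48dH+2\iota\big)=O(d\beta T\log^2T),\label{eq:var}\\
\sum_t\EE_tZ_{t,\bar j}&\le2\sqrt{32d\beta T}+12dH+2\iota=O(\sqrt{d\beta T}).\label{eq:bias}
\end{align}

\paragraph{Regret.} Let $W_t=\sum_\nu\pi_i^t(\nu)/(1+\lambda\hat c^t(\nu))$ and $\bar c^t=\sum_\nu\pi_i^t(\nu)c^t(\nu)$. The update rule gives, for each $\nu$,
\[
\prod_tW_t\ge\frac1A\prod_t\big(1+\lambda\hat c^t(\nu)\big)^{-1}.
\]
Since $1/(1+y)\le1-y+y^2$ for $y\ge0$, we have $\EE_tW_t\le\exp(-\lambda\bar c^t+\lambda^2v_t)$. Also $\EE_t[1+\lambda\hat c^t(\nu)]\le\exp(\lambda c^t(\nu))$. Apply Lemma~\ref{lem:tools}(a) with $\iota'$ to both products. With probability at least $1-\delta/4$, for all $i$ and $\nu$,
\begin{equation}\label{eq:hedge}
\sum_t\big(\bar c^t-c^t(\nu)\big)\le\lambda\sum_tv_t+3\iota'/\lambda=O\big(\sqrt{d\beta\iota'T}\log T\big),
\end{equation}
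where we used \eqref{eq:var}.

Finally, apply Lemma~\ref{lem:conc} to the policy $(\nu,\zeta^t_{-i})$ inside the conditional expectation. As $HF^2e^{-\iota}\le1/T$, it gives $1-c^t(\nu)\ge V(\nu,\pi^t_{-i})-1/T$. Moreover $1-\bar c^t=V(\pi^t)+\EE_tZ_{t,\bar j}$. Therefore
\[
\sum_t\big(V(\nu,\pi_{-i}^t)-V(\pi^t)\big)\le1+\sum_t\big(\bar c^t-c^t(\nu)\big)+\sum_t\EE_tZ_{t,\bar j}.
\]
Insert \eqref{eq:bias} and \eqref{eq:hedge} and divide by $T$. The failure probabilities sum to less than $\delta$.
\end{proof}

\section{Proof of Lemmas and Corollaries}

\subsection{Proof of Lemma~\ref{lem:search}}\label{pf:search}
\begin{proof}
We strengthen the algorithm. Give it the first $k_0=w/8$ tables of every region at the start. When it requests a further table from a region, we say that it \emph{opens} the region. If the sink is there, it wins at once. Otherwise it receives all records of the region, from which it can simulate further tables. It opens at most $J/250$ regions.

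\paragraph{The posterior.} Let $\cB$ be the set of nodes that are blank in all their initial tables. At any time before a win, let $\cB'$ be the part of $\cB$ in unopened regions. The algorithm knows the records of exactly the nodes outside $\cB'$. So the known edges are the path edges with an end outside $\cB'$. They partition the nodes into directed \emph{fragments}, some of which may be single nodes.

The paths consistent with the observations are exactly the orderings of the fragments that begin with the fragment of the source. Each of these paths has its sink in $\cB'$, and each gives the observed pattern of blanks the same probability $2^{-k_0(N-1)}$. The posterior is therefore uniform over them. Call the last nodes of the other fragments \emph{candidates}. If there is a candidate, the sink is uniformly distributed over the candidates.

\paragraph{Counting candidates.} Let $N_{jj'}$ count the path edges, other than the last one, that go from a node of $\cB$ in region $j$ to a node of $\cB$ in region $j'$. Condition on the path. The nodes other than the sink have independent regions, and they belong to $\cB$ independently with probability $N^{-1/8}$. So $N_{jj'}$ has mean
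\[
\bar N=(N-2)N^{-1/4}/J^2\ge\sqrt N/2 .
\]
Its variance is at most $3\bar N$, because each edge shares a node with at most two others. By Chebyshev's inequality, all $N_{jj'}$ lie in $[\bar N/2,3\bar N/2]$ except with probability $12J^2/\bar N\le24N^{-1/4}$.

Suppose that they do. The number of candidates equals the number of path edges with both ends in $\cB'$. At least $J/2$ regions are unopened, so this number is at least $J^2\bar N/8$. Each candidate is either the sink or the tail of a path edge with both ends in $\cB$. So each region contains at most $2+3J\bar N/2\le2J\bar N$ candidates.

\paragraph{Conclusion.} Whether these two bounds on the candidates hold at a given time is determined by the observations. When they hold, opening a region wins with conditional probability at most $16/J$, and three named nodes contain the sink with conditional probability at most $24/(J^2\bar N)$. The total success probability is at most
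\[
24N^{-1/4}+\frac J{250}\cdot\frac{16}J+48N^{-1/2}<\frac18.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fixed}}\label{pf:fixed}
\begin{proof}
Directly from the definition, $\|\gamma\|\le1$, $\|\gamma'\|\le2$, and $\|\gamma''\|\le4$ on each piece. We first show that
\begin{align}
\|\gamma(t)-\gamma(t')\|&\ge\tfrac1{16}\min\{1,|t-t'|\},\quad\text{and hence}\quad\|\gamma'\|\ge\tfrac1{16},\label{eq:g1}\\
\big\|(1-\alpha)\gamma(t)+\tfrac\alpha2\gamma'(t)\big\|&\ge\tfrac1{700}\qquad\text{for }t\ge\tfrac12,\ \alpha\in[0,1].\label{eq:g2}
\end{align}

Write $\gamma(t)=\sum_{j\ge1}\omega_j(t)e_{v_j}$, with the coefficients from the definition, and let $\omega_0=1-\sum_{j\ge1}\omega_j$. On the stem and on each arc one checks that $\sum_jj\,\omega_j(t)=t$, and that $\omega_j(t)=0$ unless $|j-t|<3/2$. By near-orthogonality, any combination of at most six distinct vectors satisfies
\begin{equation}\label{eq:gram}
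\Big\|\sum_j\theta_je_{v_j}\Big\|\ge\frac12\Big(\sum_j\theta_j^2\Big)^{1/2}.
\end{equation}

For \eqref{eq:g1}, let $\theta_j=\omega_j(t)-\omega_j(t')$. If $|t-t'|\le3$, these numbers sum to zero and vanish outside some window $\{j_0,\dots,j_0+5\}$ with $j_0\ge0$. Hence
\[
|t-t'|=\Big|\sum_{j>j_0}(j-j_0)\theta_j\Big|\le\sqrt{55}\,\Big(\sum_{j\ge1}\theta_j^2\Big)^{1/2}.
\]
If $|t-t'|>3$, the supports of $\omega(t)$ and $\omega(t')$ are disjoint, and $|\theta_j|\ge1/2$ for some $j\ge1$. In both cases \eqref{eq:gram} gives \eqref{eq:g1}.

For \eqref{eq:g2}, note that $\omega_0(t)\le1/2$ and $\omega_0'(t)\le0$. The vector in \eqref{eq:g2} therefore has at most three nonzero coefficients, with sum at least $(1-\alpha)/2$. By \eqref{eq:gram} its norm is at least $(1-\alpha)/7$. Its norm is also at least $\alpha/32-(1-\alpha)$. Use the first bound if $1-\alpha\ge1/100$ and the second otherwise.

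\paragraph{Stability of the nearest point.} Let $\varrho$ be the distance from $x$ to the curve. Suppose that $\varrho\le3R$ and $\|x'-x\|\le\xi$, and let $\tau,\tau'$ be nearest parameters for $x,x'$. Then $\|\gamma(\tau)-\gamma(\tau')\|\le8R$, so $|\tau-\tau'|\le128R$ by \eqref{eq:g1}. Hence $\|\gamma(t)-x\|\le259R$ for $t$ between $\tau$ and $\tau'$. On this interval the function $\psi_x(t)=\langle\gamma(t)-x,\gamma'(t)\rangle$ has piecewise derivative at least $1/256-1036R\ge1/512$. Optimality gives $(\tau'-\tau)\psi_x(\tau)\ge0\ge(\tau'-\tau)\psi_{x'}(\tau')$. Therefore
\[
\frac{(\tau'-\tau)^2}{512}\le(\tau'-\tau)\big(\psi_x(\tau')-\psi_{x'}(\tau')\big)\le2|\tau'-\tau|\,\|x'-x\| .
\]
Taking $x'=x$ proves uniqueness. In general, $|\tau'-\tau|\le1024\xi$.

Define $P^+(t)=\gamma(t)+\gamma'(t)$ and $P^-(t)=\gamma(t)-\min\{t,\frac12\}\gamma'(t)$. Both are $6$-Lipschitz, and $P^-=0$ on the stem. The value $\Phi(x')$ is $P^+(\tau')$, $P^-(\tau')$ or $0$ according as the distance from $x'$ to the curve lies in $[0,R)$, $[R,2R)$ or $[2R,\infty)$. Also $\|P^\pm(\tau')-P^\pm(\tau)\|\le6144\xi\le R/4$.

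\paragraph{No approximate fixed point.} If $\varrho>3R$, all $\Phi(x')$ vanish, and $\|x\|\ge\varrho$ because $\gamma(0)=0$. Otherwise $\tau<I-\frac12$ by hypothesis. It suffices to show that $x$ is at distance at least $R/2$ from the convex hull of those among $P^+(\tau),P^-(\tau),0$ whose case can occur.
\begin{itemize}
\item If $\varrho\le R/2$, only $P^+$ occurs, and $\|P^+(\tau)-x\|\ge1/16-R/2$.
\item If $R/2<\varrho\le3R/2$, only $P^+$ and $P^-$ occur. A point between them has the form $\gamma(\tau)+s\gamma'(\tau)$, with $s\ge0$ if $\tau=0$. We have $\psi_x(\tau)=0$ if $\tau>0$, and $\psi_x(\tau)\ge0$ if $\tau=0$. The squared distance of this point from $x$ is thus at least $\varrho^2+2s\psi_x(\tau)\ge\varrho^2$.
\item If $3R/2<\varrho\le3R$, only $P^-$ and $0$ occur. If $\tau\le1/2$, both are zero and $\|x\|\ge\varrho$. Otherwise \eqref{eq:g2} gives $\|x-\alpha P^-(\tau)\|\ge1/700-3R$ for all $\alpha\in[0,1]$.\qedhere
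\end{itemize}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:madc}}\label{pf:madc}
\begin{proof}
An agent that is not a reporter has $Q_1=r_1^{(i)}$ and $Q_2=0$ under every policy. Give it the class consisting of this one function. Both assumptions then hold for it trivially.

Give a reporter $i$ of color $\chi$ the class $\cF_2^{(i)}=\{r_2^{(i)}\}$. Let $\cF_1^{(i)}$ consist of the zero function and the $D$ functions
\[
(s,a)\mapsto\tfrac12\mathbf 1\{s=\live,\ j_\chi(a)=j\},
\]
where $j$ ranges over the regions of its team. Fix $\zeta\in\Pi$. Suppose that the team is responsible for $j_\chi(\zeta)$, that the sink does not own $v_\chi(X(\zeta))$, and that $\zeta_i$ votes for the true bit. Then $Q_1^{(i),\zeta}=\cT_1^{(i),\zeta}r_2^{(i)}$ is the displayed function with $j=j_\chi(\zeta)$. In every other case it is zero. This proves Assumption~\ref{as:real}.

Now consider sequences $(f^k,\zeta^k)$. The residual $f_1^k-Q_1^{(i),\zeta^k}$ vanishes at $\dead$. At $\live$ it depends on $a$ only through $j_\chi(a)$, takes values in $\{0,\pm\frac12\}$, and vanishes outside the team's regions. Call $k$ \emph{positive for $j$} if $j_\chi(\zeta^k)=j$ and the residual at $j$ equals $1/2$. The $k$-th term on the left of \eqref{eq:madc} is $p/2$ for such $k$, and is at most zero if $k$ is positive for no region. If $s<k$ are positive for the same $j$, then $\ell_i(f^k,\zeta^k;\zeta^s)=p/4$.

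Subtract the double sum in \eqref{eq:madc}, with its factor $1/\mu$, from the left side. A region with $t\ge1$ positive indices contributes at most
\[
p\Big(\frac t2-\frac{t(t-1)}{8\mu}\Big)\le p\Big(\frac12+\frac{t-1}2-\frac{(t-1)^2}{8\mu}\Big)\le\frac{p(1+\mu)}2 .
\]
There are at most $D$ such regions and $pD\le d$. This proves \eqref{eq:madc}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decode}}\label{pf:decode}
\begin{proof}
Divide all values by $p$. All gaps are then at most $1$, and fewer than $q$ agents have gap above $c_0$. Call the other agents \emph{content}. Let $a\sim\pi$, $y=\EE Y(a)$ and $\phi=\EE\widehat\Phi(a)$.

\paragraph{The populations force $\phi$ to be close to $x$.} Consider an agent $i$ in block $l$ of population $Y$, with mean action $\bar a_i$. Its action does not affect $\widehat\Phi$, and $a_i\cdot a_i=b$ is constant. By \eqref{eq:imitate} and independence, switching to a mixed policy with mean $\phi_l/3\in[-1,1]^b$ gains
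\[
\frac1{12b}\Big(\frac{\phi_l}3-\bar a_i\Big)\cdot\Big(\phi_l-y_l+\frac{3\bar a_i}g\Big)\ge\frac1{12b}\Big(\frac{\phi_l}3-\bar a_i\Big)\cdot(\phi_l-y_l)-\frac1{2g}.
\]
The average of the right side over the population is $\|\phi-y\|^2/36-1/(2g)$. The population has $mg\ge n/8$ agents, so its average gap is at most $c_0+8q/n\le9c_0$. The same argument applies to population $X$, with $(y,x)$ in place of $(\phi,y)$. Adding the two resulting bounds,
\begin{equation}\label{eq:close}
\|\phi-x\|\le12\sqrt{9c_0+1/(2g)} .
\end{equation}
Independence also gives $\EE\|X(a)-x\|^2\le9/g$. So for large $g$,
\begin{equation}\label{eq:concX}
\Pr\big(\|X(a)-x\|>\xi\big)\le9/(g\xi^2)\le1/4 .
\end{equation}

\paragraph{The relevant reports are correct.} Call a vertex $v$ \emph{relevant} if some arc centered at $v$, true or not, passes within $3R$ of $x$. Let $\chi$ be its color, and let $\|x'-x\|\le\xi$. The coefficient of $e_v$ on the arc is at least $1/2$, and the neighbors of $v$ have other colors. Hence
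\[
\langle x',e_v\rangle\ge\tfrac12-\tfrac1{100}-4R>\tfrac1{100}+4R\ge\langle x',e_{v'}\rangle
\]
for every other vertex $v'$ of color $\chi$. Thus $v=v_\chi(x')$. In particular, there is at most one relevant vertex of each color.

Suppose, for a contradiction, that the sink owns no $v_\chi(x)$. Then it owns no relevant vertex. Let $v$ be relevant, and consider a reporter in one of the three committees that report its label. By \eqref{eq:concX}, voting for the true bit of $v$ has value at least $3/8$, and the opposite vote has value at most $1/8$. A content reporter therefore votes wrongly with probability at most $4c_0$. A wrong or tied majority requires more than $q$ wrong votes from content members. By Markov's inequality this has probability at most $16c_0$.

Let $\mathcal G$ be the event that $\|X(a)-x\|\le\xi$ and all relevant labels are reported correctly. At most nine committees are involved, so
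\[
\Pr(\mathcal G^c)\le\theta:=9/(g\xi^2)+144c_0 .
\]

\paragraph{The contradiction.} On $\mathcal G$, every arc within $2R$ of $X(a)$ has a relevant center. That center is one of the vertices $v_\chi(X(a))$, and its label is reported correctly. So the reported arcs within $2R$ of $X(a)$ are exactly the true arcs within $2R$ of $X(a)$. By uniqueness of the nearest parameter, $\widehat\Phi(a)=\Phi(X(a))$ on $\mathcal G$.

The sink owns $v_{I-1}$, so this vertex is not relevant, and $\|x-\gamma(I-\frac12)\|>3R$. Lemma~\ref{lem:fixed} gives $\|\EE[\widehat\Phi(a)\mid\mathcal G]-x\|\ge R/4$. The cube $[-3,3]^M$ has diameter $6$, so $\|\phi-x\|\ge R/4-6\theta$. This contradicts \eqref{eq:close} when $g$ is large and $c_0$ is small. The value of $\Lambda$ played no role in the argument.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{pf:conc}
\begin{proof}
Fix $h$, $f_h$ and $f_{h+1}$, and let $\bar f=\cT_h^{(i),\zeta}f_{h+1}\in\cF_h^{(i)}$. For episode $s$, with all functions evaluated along that episode, put
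\[
y=r_h^{(i)}+f_{h+1}(s_{h+1},\zeta),\qquad z=f_h-\bar f,\qquad Y_s=(f_h-y)^2-(\bar f-y)^2=z^2+2z(\bar f-y).
\]
Given the past and $(s_h,a_h)$, the variable $y$ has mean $\bar f$ and lies in an interval of length one. By Hoeffding's lemma, the conditional mean of $e^{-Y_s}$ is at most $e^{-z^2/2}\le1-z^2/4$. Given only the past, it is therefore at most $\exp(-\EE_{\sigma^s}[z^2]/4)$. Apply Lemma~\ref{lem:tools}(a) and a union bound over the at most $HF^2$ choices. For all $k$,
\[
\sum_{s\le k}Y_s\ge\frac14\sum_{s\le k}\EE_{\sigma^s}[z^2]-\iota .
\]
The $h$-th term of $L_i(f,\zeta;\cD_k)$ is at least $\sum_{s\le k}Y_s$, which gives the first inequality. If $f_{h+1}=Q_{h+1}^{(i),\zeta}$, then $\bar f=Q_h^{(i),\zeta}$, and the display shows that no $f_h$ improves on its squared loss by more than $\iota$. This gives the second inequality. Taking $f=Q^{(i),\zeta}$ in the definition of $U_i$ gives the last claim.
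\end{proof}

\subsection{Proof of Corollaries~\ref{cor:regret} and~\ref{cor:tables}}\label{pf:cor}
\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Let $q=\lfloor c_0n\rfloor\ge c_0n/2$. Recall that gaps of product policies are nonnegative.

(a) The upper bound is Theorem~\ref{thm:upper}(a). For the lower bound, draw $\pi$ from an $\eps$-public equilibrium and let $\eps'=4\eps/c_0$. The expected number of agents with gap above $\eps'$ is at most $c_0n/4\le q/2$. So $\pi$ is an $(\eps',q)$-NE with probability at least $1/2$. The overall success probability is at least $1/3>1/4$, and Theorem~\ref{thm:lower} applies with $\eps'$.

(b) For the upper bound, use Theorem~\ref{thm:upper}(a) with $\delta=1/K$ and $\eps=24\sqrt{dH\iota/K}$. Each agent's gaps sum to at most $24\sqrt{dH\iota K}$; this is trivial if $\eps>1$. Here $\iota=O(\log|\Pi|)$, and the failure event adds at most $n$ to the expected regret.

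For the lower bound, put $\eps=\sqrt{c_1dnb/K}$. For small $c$, the hypotheses of Theorem~\ref{thm:lower} hold. On some game, a uniformly chosen $\pi^k$ therefore fails to be an $(\eps,q)$-NE with probability at least $3/4$. The expected regret is at least $\frac34Kq\eps=\Omega(n\sqrt{dKnb})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tables}]
By Hoeffding's inequality, $O(nb)$ samples estimate all $n2^{nb}$ payoffs to within $c_0/2$. Any NE of the empirical game is then a $c_0$-NE.

For the lower bound, use Section~\ref{sec:game} with $\eps=c_0$ and $q=\Lambda=D=1$, so that $p=J=1$. A sampled table defines a normal-form game: the payoffs at $a$ are the total rewards when $a$ is played at both steps and the second state consists of three copies of that table. Each reporter's reward depends on only one of the three copies, so the expected game is $(V_i)_i$. By Lemmas~\ref{lem:decode} and~\ref{lem:search}, a learner with at most $w/2000=\Omega(nb)$ samples succeeds with probability at most $1/8$ on some such game.
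\end{proof}

\section{Technical Tools}
\begin{lemma}\label{lem:tools}
Let $\EE_t$ denote expectation given the past before time $t$, and let $\iota>0$.
\begin{itemize}
\item[(a)] Suppose that $W_t\ge0$ is adapted, $b_t$ is predictable and $\EE_tW_t\le e^{b_t}$. With probability at least $1-e^{-\iota}$, we have $\prod_{t\le k}W_t\le\exp(\iota+\sum_{t\le k}b_t)$ for all $k$.
\item[(b)] Suppose that $X_t\in[0,1]$ is adapted. Each of the inequalities $\sum_t\EE_tX_t\le2\sum_tX_t+2\iota$ and $\sum_tX_t\le2\sum_t\EE_tX_t+\iota$ holds with probability at least $1-e^{-\iota}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Ville's inequality for the nonnegative supermartingale $\prod_{t\le k}W_te^{-b_t}$. For (b), apply (a) to $W_t=e^{-X_t}$ and to $W_t=e^{X_t}$, using $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$.
\end{proof}

\end{document}
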